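# Global extrapolation of hybrid models with branches and recycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured hybrid model couples known functions, the white boxes, and unknown functions, the black boxes, along a flowsheet. Such models are expected to extrapolate from strongly correlated data. Fiedler and Schuppert justified this expectation for scalar monotone trees, by identifying the black boxes from derivatives of the data.

We prove an extrapolation theorem for finite flowsheets with branches, nondegenerate recycles, and vector-valued couplings. The white boxes are real analytic. The black boxes of the true process are smooth and generic, with at most $d$ inputs each. Neither monotonicity nor identifiability is assumed.

Suppose another smooth model with the same flowsheet reproduces the output values on a generic data base of dimension $d+1$. Then it reproduces them on the whole open set swept out by transverse deformations of the data base. Under a priori bounds on the internal signals and on finitely many derivatives of the output, the extrapolation is Hölder stable, with any prescribed exponent below one.

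The dimension $d+1$ cannot be lowered in general, but $d$ suffices when derivative data are available. An example shows that monotonicity cannot replace genericity once the flowsheet branches.

## 1 Introduction

Production data rarely fill the input space of a plant. Operators move the set points together, and the records accumulate near a curve or a surface. Optimization, on the other hand, requires the response away from this set. Hybrid models combine mechanistic and empirical submodels; see the survey [19]. Schuppert [16] proposed that their flowsheet can supply the missing information. If no unknown subprocess has more than $d$ inputs, then data near a $d$-dimensional set should determine the response on a set of full dimension.

Fiedler and Schuppert [5] proved this principle for trees of scalar, strictly monotone boxes, with generic white boxes. They identify every black box, up to calibration, from the 5-jet of the output along a transverse $d$-dimensional data base. They leave open branched graphs, vector couplings, feedback, and stability. Samadi, Müller and Schuppert [15] report similar numerical behavior for graphs which are not trees, and note that a proof is missing.

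Three difficulties arise beyond trees.

- (i) The black boxes need not be identifiable. Already $u_1(x_1,x_2)+u_2(x_2,x_3)$ leaves a function of $x_2$ undetermined. In deeper networks a fitted model may have quite different internal signals from the process.
- (ii) Contributions of different paths can cancel. Equations obtained by eliminating the black boxes therefore have singular coefficients, and a global result has to cross their singularities.
- (iii) Measurements provide inexact values, rather than exact jets.

In the present paper we bypass identification. We treat extrapolation as a Cauchy problem for the output alone. Its characteristics are the level sets of the black-box inputs.

We now describe the setting. Let $x\in\mathbb R^n$ be the global input. There are $b$ black boxes

$$u=(u_1,\dots,u_b)\in\mathcal U:=\prod_{j=1}^b C^\infty(\mathbb R^{d_j},\mathbb R^{m_j}),\qquad d:=\max_j d_j .\tag{1.1}$$

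The case $d_j=0$ describes unknown parameters. We collect the black-box outputs in $w=(w_1,\dots,w_b)\in\mathbb R^m$. A *flowsheet* consists of a connected open set $\mathcal O\subset\mathbb R^n\times\mathbb R^m$ and of real analytic maps

$$\Xi_j:\mathcal O\to\mathbb R^{d_j},\qquad H:\mathcal O\to\mathbb R .\tag{1.2}$$

They compute the input of box $j$ and the global output. Several outputs can be treated one at a time. A finite oriented graph with analytic white boxes gives such maps, by composition, if each oriented cycle contains a black box. Purely white cycles must first be solved on one analytic branch.

A *model* on an open set $U\subset\mathbb R^n$ is a pair $(u,w)$, where $u\in\mathcal U$ and $w\in C^\infty(U,\mathbb R^m)$ has its graph in $\mathcal O$, such that

$$w_j(x)=u_j(\xi_j(x)),\qquad \xi_j(x):=\Xi_j(x,w(x)).\tag{1.3}$$

Its *output* is $h(x):=H(x,w(x))$. We require the steady state $w$ of every model to be nondegenerate:

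$$\Delta:=\det(I-A)\neq0,\qquad A:=\partial_w\big(u_j\circ\Xi_j\big)_{j=1}^b .\tag{1.4}$$

Without recycles $A$ is nilpotent, and (1.4) is automatic.

We fix one model $(u,w)$ and call it the *plant*. Any model $(\tilde u,\tilde w)$ on $U$ with the same flowsheet is a *competitor*, with output $\tilde h$. The black boxes of the plant will be *generic*. This means that they belong to a certain subset of $\mathcal U$, depending only on the flowsheet, which is residual in the weak $C^\infty$ topology and prevalent in the sense of [9]. Competitors need not be generic.

Next we specify the region of extrapolation. Let $\rho_j\le d_j$ be the largest rank of $d\xi_j$ which occurs in any model. Let $Y$ be a compact manifold, possibly with boundary. We call a smooth map $\varphi_0:Y\to U$ *transverse* if, for the inputs $\xi_j$ of the plant,

$$\operatorname{rank} d(\xi_j\circ\varphi_0)=\rho_j\quad\text{everywhere on }Y,\qquad j=1,\dots,b.\tag{1.5}$$

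For $\rho_j=d_j$ this is the transversality condition of [5]. Near any point where all $d\xi_j$ have rank $\rho_j$, it can be met with $\dim Y=d$.

Let the *data base* $D\subset U$ be compact. A *sweep* of $D$ is a smooth family of transverse maps $\varphi_t:Y\to U$, $0\le t\le1$, such that

$$\varphi_0(Y)\subset D,\qquad \varphi_t=\varphi_0\ \text{ on }\partial Y.\tag{1.6}$$

The *hull* of $D$ is

$$\hat D:=\{\varphi_t(y);\ \varphi\text{ is a sweep of }D,\ 0\le t\le 1,\ y\in Y\setminus\partial Y\}.\tag{1.7}$$

By lemma 4.1 below, the hull is open in $\mathbb R^n$ and is contained in the *spanned set* $\bigcap_j\xi_j^{-1}(\xi_j(D))$ of [5]. It contains the interior of every transverse piece of $D$, and it can reach far from $D$. For cooperative networks with $d=1$, for example, the hull of an increasing arc contains the whole open $n$-dimensional box between its end points; see section 7.

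Write $\|\cdot\|_K$ for the supremum norm on $K$, and $j^\nu g$ for the collection of derivatives of $g$ of order at most $\nu$. Our stability estimates concern competitors with the *a priori bounds*

$$\operatorname{graph}\tilde w\subset\Lambda,\qquad \|j^s(\tilde h-h)\|_U\le M,\tag{1.8}$$

where $\Lambda\subset\mathcal O$ is compact. No bound on the derivatives of $\tilde u$ is needed.

**Theorem 1.1** *Consider a flowsheet (1.2) and a plant with generic black boxes. Let $D\subset U$, $K\subset\hat D$ and $\Lambda\subset\mathcal O$ be compact. Then there is an integer $\nu$ with the following property. For every $0<\theta<1$ there is an integer $s$, and for every $M$ a constant $C$, such that*

$$\|\tilde h-h\|_K\le C\,\|j^\nu(\tilde h-h)\|_D^{\theta}\tag{1.9}$$

*for all competitors which satisfy (1.8).*

*Without any a priori bounds, if $\tilde h$ and $h$ have the same Taylor series at each point of $D$, then $\tilde h=h$ on $\hat D$.*

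One additional dimension of data removes the derivatives from the right-hand side.

**Theorem 1.2** *Fix a flowsheet (1.2) and a compact manifold $S$ of dimension $d+1$, possibly with boundary. There is a residual set of maps $\sigma\in C^\infty(S,\mathbb R^n)$, independent of the plant, with the following property. For every plant with generic black boxes and with $D:=\sigma(S)\subset U$, theorem 1.1 holds with $\nu=0$:*

$$\|\tilde h-h\|_K\le C\,\|\tilde h-h\|_D^{\theta}.\tag{1.10}$$

*Without any a priori bounds, $\tilde h=h$ on $D$ implies $\tilde h=h$ on $\hat D$.*

**Corollary 1.3** *In the setting of theorem 1.2, fix $K,\Lambda,\theta$, any sufficiently large $s$, a bound $M$, and a Riemannian metric on $S$. Let $y_1,\dots,y_N$ be $\delta$-dense in $S$. If a competitor satisfies (1.8), and $|\tilde h-h|\le\eta$ at all points $\sigma(y_i)$, then*

$$\|\tilde h-h\|_K\le C(\eta+\delta^s)^\theta .\tag{1.11}$$

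Thus $N$ well-spread exact measurements give an error $O(N^{-\theta s/(d+1)})$ on an $n$-dimensional region. The constant and the smallest admissible $s$ may depend on $n$, but the denominator $d+1$ does not.

These theorems have different hypotheses from that of [5], and do not contain it. Analytic white boxes may be as special as sums, products, and mass balances, so we place the genericity on the black boxes. In section 7 we show that neither genericity nor analyticity can be dropped. We also show that the hull cannot be replaced by the spanned set, and that $d+1$ is optimal.

Related extrapolation results have been obtained in machine learning. Dong and Ma [3] and Lachapelle et al. [11] study additive models. Wiedemer et al. [22] treat one known function of unknown components with disjoint inputs. They assume data on an open set, a rank condition, and a correct initial value of the components. Identifiability of nonlinear networks from complete response functions, or from their restrictions to open sets, is studied in [7], [20], [21]. We know of no earlier extrapolation theorem for general flowsheets, where the arguments of the unknown functions are themselves unknown.

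Several ingredients of the proof are classical. Differential equations for superpositions, obtained by counting Taylor coefficients, go back to Hilbert and Ostrowski [13]; see [6] for networks. A connection between hybrid models and hyperbolic systems is mentioned in [15]. Sweeping by noncharacteristic surfaces is John's form of the Holmgren argument [10]. For models which are linear in the black boxes, with known analytic arguments, our uniqueness statement is close to Boman's vanishing theorem [2]. Absorbing a quadratic remainder by interpolation is familiar from inverse problems [18]. Subanalytic dimension counts were used for identification by Sontag [17].

The paper is organized as follows. In section 2 we show that generic plants are rarely close to a singularity. In section 3 we put the linearized flowsheet into triangular transport form, and show that every competitor obeys the linearized equations up to a quadratic error. Section 4 carries smallness along characteristics and through singularities. Theorem 1.1 is proved in section 5, and theorem 1.2 and its corollary in section 6. Section 7 contains examples, and section 8 a discussion.

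## 2 Jet states and generic black boxes

In this section we set up a finite-dimensional description of the jets of all models, and derive the one consequence of genericity which we need.

For $k\ge1$, the *state* of a model at $x$ is

$$q(x):=\big(x,\ w(x),\ (\partial^\alpha u_j(\xi_j(x)))_{j,\,1\le|\alpha|\le k}\big).\tag{2.1}$$

We use coordinates $q=(x,w,(u_{j,\alpha}))\in\mathcal O\times\mathbb R^{N_k}$, and put $u_{j,0}:=w_j$. Both $A$ and $\Delta$ are functions of $q$. States lie in the open dense set

$$Q_k:=\{\Delta\ne0\},\qquad \dim Q_k=n+m+N_k=O(k^d).\tag{2.2}$$

Every point of $Q_k$ is a state of some model on a small open set. To see this, choose polynomial black boxes and apply the implicit function theorem.

Let $\mathcal R$ be the ring generated over $\mathbb Q$ by $\Delta^{-1}$, the components of all $u_{j,\alpha}$, and the components of $\Xi_j$, $H$ and their partial derivatives. This ring is countable. Each element is, up to a power of $\Delta$, analytic on a connected set $\mathcal O\times\mathbb R^{N_k}$. Hence nonzero elements have nowhere dense zero sets, and $\mathcal R$ has a field of fractions $\mathbb K$.

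Define total derivatives $T_1,\dots,T_n$ on $\mathcal R$ by the chain rule, with $T_ix=e_i$ and

$$T_iw=(I-A)^{-1}\big(u_j'\,\partial_{x_i}\Xi_j\big)_j,\qquad T_iu_{j,\alpha}=\sum_{l=1}^{d_j}(T_i\Xi_{j,l})\,u_{j,\alpha+e_l}.\tag{2.3}$$

Here $u_j'$ is the matrix with columns $u_{j,e_l}$. Along every model we have

$$(T_if)\circ q=\partial_i(f\circ q).\tag{2.4}$$

An element of $\mathcal R$ which vanishes along all models is zero. Therefore the $T_i$ commute, and the matrix $(T_i\Xi_{j,l})_{l,i}$ has rank $\rho_j$ over $\mathbb K$.

We call a set or function *definable* if it is globally subanalytic. Equivalently, it has a first-order definition in terms of real polynomials and restrictions of analytic functions to compact cubes. We use the following standard facts; see [1], [4].

- (D1) A definable set is a finite disjoint union of definable analytic submanifolds, on each of which a given definable function is continuous. For nonempty definable $E$ we have $\dim(\overline E\setminus E)<\dim E$. The usual dimension inequalities for images and fibers hold. In particular, a definable image under a smooth map of rank at most $r$ has dimension at most $r$.
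- (D2) A definable function of $\delta>0$ is $O(\delta^{-N})$ as $\delta\to0$, for some $N$.
- (D3) Let $f_1,f_2$ be continuous and definable on a compact set. If $f_2=0$ implies $f_1=0$, then $|f_1|\le C|f_2|^c$ for some $0<c<1$.
- (D4) A compact definable set is the image of a compact analytic manifold of the same dimension under an analytic map.

A *block* is a finite union of closed full-dimensional cubes with rational vertices. Each compact subset of an open set lies in a block within that set. For a block $\Lambda\subset\mathcal O$, let $Q_k(\Lambda)$ consist of the states with $(x,w)\in\Lambda$. This set is definable, although it may be unbounded. So are the restrictions of elements of $\mathcal R$ to it, because they depend rationally on the remaining coordinates.

**Lemma 2.1** *Let $\Pi$ be a block, and let $\gamma:\Pi\to[0,\infty]$ be definable and finite on a dense set. Then there are a compact, nowhere dense, definable set $E\subset\Pi$ and constants $C,N>0$ such that*

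$$\gamma(q)\le C\operatorname{dist}(q,E)^{-N},\qquad q\in\Pi\setminus E.\tag{2.5}$$

**Proof:** By (D1) we can choose $E\supset\partial\Pi$ such that $\gamma$ is finite and continuous on $\Pi\setminus E$. The supremum of $\gamma$ over the compact set $\{q\in\Pi;\ \operatorname{dist}(q,E)\ge\delta\}$ is then a finite, monotone, definable function of $\delta$. Apply (D2). ∎

We call a continuous function $\beta$ on a manifold *thin* if on each compact subset

$$\operatorname{vol}\{|\beta|\le\delta\}\le C\delta^c\qquad\text{for all }\delta>0,\tag{2.6}$$

with suitable $C,c>0$.

**Lemma 2.2** *Let $E\subset Q_k$ be nonempty, compact, definable and nowhere dense. For $u$ in an open, dense and prevalent subset of $\mathcal U$, the function $x\mapsto\operatorname{dist}(q(x),E)$ is thin for every model $(u,w)$.*

**Proof:** By (D4), $E=\pi(X)$ for a compact manifold $X$ with $\dim X<n+m+N_k$. Put

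$$\Theta_u(q):=\big(\partial^\alpha u_j(\Xi_j(x,w))-u_{j,\alpha}\big)_{j,\,|\alpha|\le k}\in\mathbb R^{m+N_k}.\tag{2.7}$$

We require zero to be a regular value of $\Theta_u\circ\pi$. This is an open condition on $u$. Let $v$ range over tuples of polynomials of degree at most $k$. For every $u$, the map $(v,a)\mapsto\Theta_{u+v}(\pi(a))$ is a submersion. By parametric transversality [8], the condition holds for $u+v$, for almost every $v$. This gives density and prevalence.

Assume the condition. The zero set $X_0$ of $\Theta_u\circ\pi$ is then a compact manifold of dimension at most $n-1$. Suppose $|q(x)-\pi(a)|\le\delta$, with $\delta$ small. Since $\Theta_u(q(x))=0$, we have $|\Theta_u(\pi(a))|\le C\delta$. This is impossible if $X_0$ is empty. Otherwise, regularity places $a$ within $O(\delta)$ of $X_0$. Hence $x$ lies within $O(\delta)$ of the projection of $\pi(X_0)$ to $\mathbb R^n$. The set of such $x$ has volume $O(\delta)$. ∎

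Apply lemma 2.1 to $\gamma=1/|f|$, for each nonzero $f\in\mathcal R$ and each block in a space $Q_k$ on which $f$ is defined. This gives countably many sets $E$. Lemma 2.2 therefore shows that, for generic $u$,

$$f\circ q\ \text{ is thin on }U,\qquad\text{for all }f\in\mathcal R\setminus\{0\}.\tag{2.8}$$

We add one more countable family of sets $E$ in the next section.

## 3 Differential equations of a flowsheet

In this section we eliminate the black boxes from the linearized model. We then compare the resulting equations with arbitrary competitors.

Vary the black boxes in a direction $v\in\mathcal U$. By (1.3) and (1.4), the first variation of the output is

$$\dot h=\sum_{j=1}^b a_j\,v_j(\xi_j),\qquad (a_1,\dots,a_b):=\partial_wH\,(I-A)^{-1}.\tag{3.1}$$

The entries of $a_j$ lie in $\mathcal R$.

Let $\mathcal D=\mathbb K[T_1,\dots,T_n]$ be the ring of linear differential operators $L=\sum l_\alpha T^\alpha$ with coefficients in $\mathbb K$. It is left Noetherian, by the Hilbert basis theorem for skew polynomial rings [12]. If the coefficients lie in $\mathcal R$, we let $L$ act on functions on $U$ by

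$$Lg:=\sum_\alpha(l_\alpha\circ q)\,\partial^\alpha g,\tag{3.2}$$

where $q$ is the state of the plant. By (2.4) this action respects products of operators.

Let $\mathcal V_j$ be the $\mathbb K$-vector space whose basis consists of the components of formal symbols $v_{j,\alpha}$, $\alpha\in\mathbb N_0^{d_j}$. These stand for $(\partial^\alpha v_j)(\xi_j)$. The Leibniz rule and

$$T_iv_{j,\alpha}:=\sum_l(T_i\Xi_{j,l})\,v_{j,\alpha+e_l}\tag{3.3}$$

make $\mathcal V_j$ a left $\mathcal D$-module. The variation (3.1) corresponds to the element $\omega:=\sum_ja_jv_{j,0}$ of $\mathcal V_1\oplus\dots\oplus\mathcal V_b$. Define left ideals

$$\mathfrak a_j:=\{L\in\mathcal D;\ L\omega\in\mathcal V_1\oplus\dots\oplus\mathcal V_j\},\qquad \mathfrak a_0\subset\mathfrak a_1\subset\dots\subset\mathfrak a_b=\mathcal D.\tag{3.4}$$

The ideal $\mathfrak a_0$ annihilates $\omega$. Thus $L\dot h=0$ for every variation and every $L\in\mathfrak a_0$ with coefficients in $\mathcal R$.

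We call $X=\sum_ic_iT_i$, with $c_i\in\mathbb K$, *characteristic* for box $j$ if it annihilates all components of $\Xi_j$.

**Lemma 3.1** *For each $j=1,\dots,b$ there is a finite set $\mathcal P_j\subset\mathfrak a_j$ such that*

$$\mathfrak a_j=\mathfrak a_{j-1}+\sum_{P\in\mathcal P_j}\mathcal DP,\qquad XP\in\mathfrak a_{j-1},\tag{3.5}$$

*for all $P\in\mathcal P_j$ and all $X$ which are characteristic for box $j$.*

**Proof:** Send $L\in\mathfrak a_j$ to the $\mathcal V_j$-component of $L\omega$. This map is $\mathcal D$-linear, with kernel $\mathfrak a_{j-1}$. Its image is finitely generated, because $\mathcal D$ is Noetherian. For large $k$ the image is therefore generated by its intersection $\mathcal W$ with the span of the symbols of order $|\alpha|\le k$.

A characteristic operator $X$ annihilates all symbols $v_{j,\alpha}$, by (3.3). It acts on $\mathcal V_j$ by differentiating coefficients, and hence preserves the finite-dimensional $\mathbb K$-space $\mathcal W$. Choose the basis of $\mathcal W$ in reduced row echelon form, as is customary in differential algebra. A basis vector has entries $0$ or $1$ in all pivot positions. Its image under $X$ lies in $\mathcal W$ and vanishes in all pivot positions, so it is zero. Let $\mathcal P_j$ consist of one preimage of each basis vector. ∎

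Thus the linearized equations form a triangular system of transport equations. To apply them to $\tilde h-h$, we cannot expand in $\tilde u-u$, which need not be small. We use the geometry of the set of output jets instead.

**Lemma 3.2** *Let $L\in\mathfrak a_0$ have order at most $k$ and coefficients in $\mathcal R$ which are defined on $Q_k$. Let $\Lambda\subset\mathcal O$ and $\Pi\subset Q_k(\Lambda)$ be blocks. Then there are a compact, nowhere dense, definable set $E\subset\Pi$ and constants $C,N>0$ such that*

$$\operatorname{dist}(q(x),E)^N\,|L(\tilde h-h)(x)|\le C\,|j^k(\tilde h-h)(x)|^2\tag{3.6}$$

*for every plant and competitor with $q(x)\in\Pi$ and $(x,\tilde w(x))\in\Lambda$.*

**Proof:** Define $F(q):=(x,(T^\alpha H(q))_{|\alpha|\le k})$ on $Q_k$. Along any model, $F(q(x))=(x,j^kh(x))$. Let $L_q$ be the linear functional $(x,(c_\alpha))\mapsto\sum l_\alpha(q)c_\alpha$. We first claim that

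$$L_q\,dF(q)\,\dot q=0\qquad\text{whenever }\dot x=0.\tag{3.7}$$

Realize $q$ by a local model with black boxes $u$. On vectors with $\dot x=0$, the derivative $d\Theta_u(q)$ of (2.7) is block triangular, with diagonal blocks $A-I$ and $-I$. It is therefore invertible. Choose $v$ with $(j^kv_j(\xi_j(x)))_j=-d\Theta_u(q)\dot q$. Differentiating $\Theta_{u+tv}=0$ at $t=0$, we see that the variation $v$ moves the state at $x$ with velocity $\dot q$. Hence $dF(q)\dot q=(0,j^k\dot h(x))$, and $L\dot h=0$ proves (3.7).

For $q\in\Pi$ put

$$\gamma(q):=\sup_{\tilde q}\frac{|L_q(F(\tilde q)-F(q))|}{|F(\tilde q)-F(q)|^2}.\tag{3.8}$$

The supremum runs over all $\tilde q\in Q_k(\Lambda)$ with the same $x$ as $q$ and with $F(\tilde q)\ne F(q)$. An empty supremum is zero. The function $\gamma$ is definable. By lemma 2.1 it suffices to show that it is finite on a dense set.

Let $r$ be the maximal rank of $dF$ on $Q_k$. The minors of $dF$ are, up to powers of $\Delta$, analytic on the connected set $\mathcal O\times\mathbb R^{N_k}$. Therefore the rank equals $r$ on an open dense set, and $\mathcal F:=F(Q_k(\Lambda))$ has dimension $r$. Partition $\mathcal F$ as in (D1). Let $\mathcal F'$ be the union of the pieces of dimension below $r$ and the frontiers of all pieces. Then $\dim\mathcal F'<r$, and $\mathcal F$ is an $r$-dimensional submanifold near each point of $\mathcal F\setminus\mathcal F'$. The definable set $F^{-1}(\mathcal F')\cap\Pi$ has empty interior, since the image of every open cube has dimension $r$.

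Hence the interior points $q$ of $\Pi$ with $\operatorname{rank}dF(q)=r$ and $F(q)\notin\mathcal F'$ are dense in $\Pi$. Fix such a point. A suitable $r$-dimensional disc through $q$ is mapped by $F$ diffeomorphically onto a neighborhood of $F(q)$ in $\mathcal F$. If $F(\tilde q)$ is close to $F(q)$, we can therefore find $q'$ with

$$F(q')=F(\tilde q),\qquad |q'-q|\le C|F(\tilde q)-F(q)|,\tag{3.9}$$

however far $\tilde q$ may be from $q$. Since $F$ records $x$, the vector $q'-q$ has zero $x$-component. Taylor's formula and (3.7) now bound the quotient in (3.8). If $F(\tilde q)$ is not close to $F(q)$, the quotient is bounded because $L_q$ is linear. Thus $\gamma(q)<\infty$. ∎

There are countably many choices of $(L,k,\Lambda,\Pi)$. From now on, *generic* means that $u$ satisfies lemma 2.2 for all the resulting sets $E$, and for those used in (2.8). This defines a residual and prevalent subset of $\mathcal U$.

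## 4 Transport through singularities

In this section we solve the transport equations of lemma 3.1 approximately. Their coefficients have poles, and their right-hand sides lose derivatives. We introduce an order of smallness which is affected by neither.

First we thicken a sweep $\varphi$, so that it cannot remain inside a singular set. Choose a smooth function $\chi\ge0$ on $Y$ which vanishes exactly on $\partial Y$, with $d\chi\ne0$ there. For a closed cube $Z\subset\mathbb R^n$ centered at zero, put

$$\Phi(t,y,z):=\varphi_t(y)+t\chi(y)z,\qquad \Sigma_\tau:=[0,\tau]\times Y\times Z,\qquad\Sigma:=\Sigma_1.\tag{4.1}$$

**Lemma 4.1** *For sufficiently small $Z$ the following statements hold.*

- *(i) For each $z\in Z$, the map $\Phi(\cdot,\cdot,z)$ is a sweep of $D$.*
- *(ii) The function $t\chi$ is thin on $\Sigma$. So is $\beta\circ\Phi$, for each thin function $\beta$ on $U$.*
- *(iii) For each $j$ there is a diffeomorphism $\Psi_j$ of $\Sigma$ which preserves $t$, is the identity at $t=0$, and makes $\xi_j\circ\Phi\circ\Psi_j$ independent of $t$.*

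*The hull is open, and each compact subset of it is covered by finitely many sets $\Phi(\Sigma)$.*

**Proof:** The rank in (1.5) never exceeds $\rho_j$. Transversality is therefore an open condition, and (i) follows from compactness.

The set $\{t\chi\le r\}$ has volume $O(r^{1/2})$. Outside it, the map $z\mapsto\Phi(t,y,z)$ multiplies volume by at least $r^n$. Hence

$$\operatorname{vol}\{|\beta\circ\Phi|\le\delta\}\le C(r^{1/2}+r^{-n}\delta^c).$$

The choice $r=\delta^{c/(2n)}$ proves (ii).

By (1.5), the maps $d_y(\xi_j\circ\Phi)$ and $d\xi_j$ have the same image. For a fixed metric on $Y$, let $V$ be the solution of least norm of

$$d_y(\xi_j\circ\Phi)\,V=-\partial_t(\xi_j\circ\Phi).\tag{4.2}$$

It is smooth, because the rank is constant, and it vanishes on $\partial Y$. The flow of $\partial_t+V$, started at $t=0$, defines $\Psi_j$. This proves (iii).

After rescaling $t$, each point of the hull has the form $\varphi_1(y)$ with $\chi(y)>0$. By (i), its neighborhood $\Phi(1,y,Z)$ lies in the hull. This proves the last statement. ∎

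Now fix sequences $0<\varepsilon_\ell\to0$ and $0<\tau_\ell\le1$ such that

$$\tau_\ell^{-1}=O(\varepsilon_\ell^{-a})\qquad\text{for every }a>0.\tag{4.3}$$

For a sequence $G=(G_\ell)$ of functions on $\Sigma$, define

$$\operatorname{ord}G:=\sup\{\lambda;\ \|G_\ell\|_{\Sigma_{\tau_\ell}}=O(\varepsilon_\ell^\lambda)\text{ as }\ell\to\infty\}.\tag{4.4}$$

We call a sequence of smooth functions *tempered* if it and all its derivatives have order at least zero. Order, temperedness, and thinness are invariant under the diffeomorphisms $\Psi_j$.

**Lemma 4.2** *Let $G$ be tempered.*

- *(i) We have $\operatorname{ord}dG\ge\operatorname{ord}G$.*
- *(ii) Let $\Omega_\delta\subset\Sigma$, $0<\delta<1$, be sets of volume at most $C\delta^c$, where $c>0$. If $|G_\ell|\le C\delta^{-N}\varepsilon_\ell^\lambda$ on $\Sigma_{\tau_\ell}\setminus\Omega_\delta$, for all $\delta$ and all large $\ell$, then $\operatorname{ord}G\ge\lambda$.*
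- *(iii) If $\beta$ is thin on $\Sigma$, then $\operatorname{ord}(\beta G)=\operatorname{ord}G$.*

**Proof:** Fix a finite product atlas. For small $r\le\tau$, each point of $\Sigma_\tau$ lies in a coordinate cube of side $r$ within $\Sigma_\tau$. On this cube, compare a function $f$ with its Taylor polynomial of degree $s-1$. Equivalence of norms on polynomials gives

$$\|df\|\le C_s\big(r^{-1}\|f\|+r^{s-1}\|j^sf\|\big),\qquad s\ge2,\tag{4.5}$$

with all norms taken on $\Sigma_\tau$, and with $C_s$ independent of $\tau$. By (4.3) we may take $r=\varepsilon_\ell^a$. For $\lambda<\operatorname{ord}G$ we obtain $\operatorname{ord}dG\ge\min\{\lambda-a,\,a(s-1)\}$. Let $s\to\infty$, and then $a\to0$. This proves (i).

For (ii), suppose $\mu:=\operatorname{ord}G<\lambda$. Choose $a>0$ with $aN<\lambda-\mu$, and $0<a'<ac/\dim\Sigma$. Put $\delta=\varepsilon_\ell^a$ and $r=\varepsilon_\ell^{a'}$. For large $\ell$, each of the above cubes has larger volume than $\Omega_\delta$, and so contains a point outside $\Omega_\delta$. Therefore

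$$\|G_\ell\|\le C\varepsilon_\ell^{\lambda-aN}+C\varepsilon_\ell^{a'}\|dG_\ell\|$$

on $\Sigma_{\tau_\ell}$. By (i), the right-hand side has order greater than $\mu$. This is a contradiction.

In (iii), the inequality $\ge$ holds because $\beta$ is bounded. The reverse inequality follows from (ii), with $\Omega_\delta=\{|\beta|\le\delta\}$. ∎

The next lemma treats the equation $\partial_t(G/\beta)\approx0$ without avoiding the zeros of $\beta$.

**Lemma 4.3** *Let $\beta\in C^\infty(\Sigma)$ be thin. There is an integer $p$, depending only on $\beta$, with the following property. Suppose that $G$ is tempered, that*

$$\operatorname{ord}(\beta\,\partial_tG-G\,\partial_t\beta)>1,\tag{4.6}$$

*and that $\|\partial_t^iG_\ell\|_{\Sigma_0}=O(\varepsilon_\ell^\lambda)$ for $0\le i\le p$ and some $\lambda>1$. Then $\operatorname{ord}G>1$.*

**Proof:** Let $c$ be the exponent of $\beta$ in (2.6), and choose $p$ with $p+1>1/c$. Put

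$$\beta^*:=\sum_{i=0}^p(\partial_t^i\beta)^2,\qquad G^*:=\sum_{i=0}^p\partial_t^i\beta\;\partial_t^iG.\tag{4.7}$$

We first replace the quotient $G/\beta$ by $G^*/\beta^*$. Consider the $C^\infty(\Sigma)$-module of tempered sequences, modulo those of order greater than one. By lemma 4.2, $\partial_t$ acts on this module, and multiplication by $\beta$ is injective. The module therefore embeds in its localization at the powers of $\beta$, to which $\partial_t$ extends by the quotient rule.

In the localization, $f:=G/\beta$ satisfies $\partial_tf=0$, by (4.6). Hence $\partial_t^iG=(\partial_t^i\beta)f$, and $G^*=\beta^*f$. Returning to sequences, we obtain

$$\operatorname{ord}(\beta G^*-\beta^*G)>1,\qquad\operatorname{ord}(\beta^*\partial_tG^*-G^*\partial_t\beta^*)>1.\tag{4.8}$$

Let $\Omega_\delta$ be the union of those lines $[0,1]\times\{(y,z)\}$ on which $\min\beta^*\le\delta^2$. On such a line there is a point where $|\partial_t^i\beta|\le\delta$ for all $i\le p$. By Taylor's formula, $|\beta|\le C\delta$ on an interval of length $\delta^{1/(p+1)}$. Fubini's theorem and thinness give

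$$\operatorname{vol}\Omega_\delta\le C\delta^{\,c-1/(p+1)},\tag{4.9}$$

with a positive exponent.

On all other lines $\beta^*>\delta^2$. After decreasing $\lambda>1$, the quotient $G_\ell^*/\beta^*$ has initial value $O(\delta^{-2}\varepsilon_\ell^\lambda)$ there. By (4.8), its $t$-derivative is $O(\delta^{-4}\varepsilon_\ell^\lambda)$ for $t\le\tau_\ell$. Integration gives $|G_\ell^*|\le C\delta^{-4}\varepsilon_\ell^\lambda$ on $\Sigma_{\tau_\ell}\setminus\Omega_\delta$.

Lemma 4.2(ii) now shows $\operatorname{ord}G^*>1$. By (4.8), also $\operatorname{ord}(\beta^*G)>1$. Since $\beta^*\ge\beta^2$ is thin, lemma 4.2(iii) completes the proof. ∎

## 5 Proof of theorem 1.1

In this section we combine the preceding lemmas. An error of size $\varepsilon$ would have to be generated either by the data or by quadratic terms of size about $\varepsilon^2$. We show that the quadratic terms cannot generate it.

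Fix a generic plant and a compact set $\Lambda\subset\mathcal O$. By lemma 4.1 it suffices to estimate the error on $\Phi(\Sigma)$, for one thickened sweep $\Phi$. An *error function* is a difference $g=\tilde h-h$, for a competitor with graph in $\Lambda$. We write

$$\eta_\nu(g):=\|j^\nu g\|_{\varphi_0(Y)}\le\|j^\nu g\|_D.$$

Consider sequences of error functions $g_\ell$ and times $0<\tau_\ell\le1$ such that

$$0<\varepsilon_\ell:=\|g_\ell\circ\Phi\|_{\Sigma_{\tau_\ell}}\to0,\qquad \tau_\ell^{-1}+\|j^sg_\ell\|_U=O(\varepsilon_\ell^{-a})\quad\text{for all }s\text{ and all }a>0.\tag{5.1}$$

**Lemma 5.1** *There is an integer $\nu_0$ such that no sequence (5.1) satisfies*

$$\eta_{\nu_0}(g_\ell)=O(\varepsilon_\ell^\lambda)\qquad\text{for some }\lambda>1.\tag{5.2}$$

**Proof:** Suppose (5.1) holds. For $L\in\mathcal D$ with coefficients in $\mathcal R$, the sequence $(Lg_\ell)\circ\Phi$ is tempered. Denote its order (4.4) by $o(L)$.

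By (2.8) and lemmas 4.1(ii) and 4.2(iii), we have $o(fL)=o(L)$ for nonzero $f\in\mathcal R$. For any function $G$ on $U$,

$$\partial_{z_i}(G\circ\Phi)=t\chi\cdot(\partial_iG)\circ\Phi.$$

Since $t\chi$ is thin, lemma 4.2 gives $o(T_iL)\ge o(L)$. Thus (5.1) alone implies

$$o(1)=1,\qquad o(T^\alpha)\ge1\quad\text{for all }\alpha.\tag{5.3}$$

Extend $o$ to all of $\mathcal D$ by clearing denominators. This is well defined, because $o(fL)=o(L)$. For $X=\sum c_iT_i$ we have the operator identity

$$f^2XL=fX(fL)-X(f)\,fL,\tag{5.4}$$

where $X(f)\in\mathbb K$ is the derivative of $f$. It shows that $o(T_iL)\ge o(L)$ remains valid on $\mathcal D$. Consequently

$$\mathcal I:=\{L\in\mathcal D;\ o(L)>1\}$$

is a left ideal, and $1\notin\mathcal I$. Assuming (5.2), we prove $\mathfrak a_j\subset\mathcal I$ by induction on $j$. Since $\mathfrak a_b=\mathcal D$, this gives a contradiction.

Let $L\in\mathfrak a_0$, with denominators cleared. Choose $k$ large, a block $\Pi\subset Q_k$ containing $q(\Phi(\Sigma))$, and a block in $\mathcal O$ containing both $\Lambda$ and the projection of $\Pi$. Apply lemma 3.2. The right-hand side of (3.6), composed with $\Phi$, has order at least two, by (5.3). The distance factor on the left is thin, by genericity and lemma 4.1(ii). Lemma 4.2(iii) gives $o(L)\ge2$. Thus $\mathfrak a_0\subset\mathcal I$.

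Now assume $\mathfrak a_{j-1}\subset\mathcal I$. Choose a nonzero minor $e\in\mathcal R$ of size $\rho_j$ in the matrix $(T_i\Xi_{j,l})_{l,i}$, with column set $J$. If $\rho_j=0$, take $e=1$. Cramer's rule provides characteristic operators

$$X_i=eT_i+\sum_{i'\in J}c_{ii'}T_{i'},\qquad i\notin J,\quad c_{ii'}\in\mathcal R.$$

Evaluate their coefficients along the plant, and regard them as vector fields on $U$. Cramer's rule also gives, at every point of $U$,

$$eV=\sum_{i\notin J}V_iX_i\qquad\text{for all }V\in\ker d\xi_j.\tag{5.5}$$

Let $P\in\mathcal P_j$. Choose a nonzero $f\in\mathcal R$ such that $P_0:=fP$ has coefficients in $\mathcal R$. Put

$$\Gamma:=\Phi\circ\Psi_j,\qquad\beta:=f\circ q\circ\Gamma,\qquad G_\ell:=(P_0g_\ell)\circ\Gamma.$$

By lemma 4.1(iii), $\partial_t\Gamma$ lies in $\ker d\xi_j$. Equations (5.4) and (5.5) therefore yield

$$(e\circ q\circ\Gamma)\,(\beta\,\partial_tG_\ell-G_\ell\,\partial_t\beta)=\sum_{i\notin J}\partial_t\Gamma_i\cdot\big((f^2X_iP)g_\ell\big)\circ\Gamma.\tag{5.6}$$

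The operators $f^2X_iP$ have coefficients in $\mathcal R$. They lie in $\mathfrak a_{j-1}\subset\mathcal I$, by lemma 3.1. Hence the right-hand side of (5.6) has order greater than one. The first factor on the left is thin, so (4.6) holds.

Let $p$ be the integer which lemma 4.3 assigns to the thin function $\beta$. At $t=0$, the derivatives $\partial_t^iG_\ell$ with $i\le p$ are fixed linear combinations of derivatives of $g_\ell$ on $\varphi_0(Y)$. Their differential order is at most $p$ plus that of $P_0$. Let $\nu_0$ be the largest of these numbers, over all $j$ and $P\in\mathcal P_j$. It does not depend on the sequence.

Assumption (5.2) now supplies the initial conditions of lemma 4.3. Thus $o(P)=o(P_0)>1$, and (3.5) gives $\mathfrak a_j\subset\mathcal I$. This completes the induction. ∎

We deduce theorem 1.1 in two steps. The first step uses continuation along the sweep, so that the competitor need not be close to the plant.

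*Step 1.* There is an integer $\nu_1$ such that, for every $M$ and a suitable $C$,

$$\|g\circ\Phi\|_\Sigma\le C\,\eta_{\nu_1}(g)^{1/2}\qquad\text{whenever }\|j^{\nu_1+1}g\|_U\le M.\tag{5.7}$$

Suppose not, and fix $\ell$. Then there is a bound $M_\ell$ such that, for arbitrarily large $C$, some error function satisfies

$$\|j^{\ell+1}g\|_U\le M_\ell,\qquad C\,\eta_\ell(g)^{1/2}<\|g\circ\Phi\|_\Sigma\le M_\ell.$$

In particular $\eta_\ell(g)$ can be made arbitrarily small. The continuous function $\tau\mapsto\|g\circ\Phi\|_{\Sigma_\tau}$ starts at a value at most $\eta_\ell(g)$, and ends above $\eta_\ell(g)^{1/2}$. We can therefore choose $g_\ell$ and $\tau_\ell>0$ such that $\varepsilon_\ell:=\|g_\ell\circ\Phi\|_{\Sigma_{\tau_\ell}}$ is positive, is as small as we wish, and satisfies $\eta_\ell(g_\ell)\le\varepsilon_\ell^2$.

Taylor's formula in $t$ gives

$$\varepsilon_\ell\le C_\ell\big(\varepsilon_\ell^2+M_\ell\,\tau_\ell^{\ell+1}\big),$$

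where $C_\ell$ depends only on $\ell$ and $\Phi$. For sufficiently small $\varepsilon_\ell$ we thus have

$$\varepsilon_\ell\le1/\ell,\qquad M_\ell\le\varepsilon_\ell^{-1/\ell},\qquad\tau_\ell\ge\varepsilon_\ell^{2/(\ell+1)}.\tag{5.8}$$

The resulting sequence satisfies (5.1), and (5.2) with $\lambda=2$. This contradicts lemma 5.1, and proves (5.7).

*Step 2.* Put $\nu:=\max\{\nu_0,\nu_1,1\}$ and fix $\theta$. Suppose that no $s$ gives the estimate $\|g\circ\Phi\|_\Sigma\le C\eta_\nu(g)^\theta$ for all bounds $M$. For every $\ell>\nu$ there is then a bound $M_\ell$ such that, for arbitrarily large $C$, some error function satisfies

$$\|j^\ell g\|_U\le M_\ell,\qquad C\,\eta_\nu(g)^\theta<\|g\circ\Phi\|_\Sigma\le M_\ell.\tag{5.9}$$

Again $\eta_\nu(g)$ can be made arbitrarily small. By (5.7), so can $\|g\circ\Phi\|_\Sigma$. Take $\tau_\ell=1$, and choose $g_\ell$ such that (5.8) holds. Then (5.1) holds, and so does (5.2), with $\lambda=1/\theta>1$. This contradiction proves (1.9).

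Finally, let an arbitrary competitor have the same Taylor series as the plant along $D$, and let $x\in\hat D$. Replace $U$ by a relatively compact open subset which contains $D$ and a sweep through $x$. The competitor then satisfies (1.8) for some $\Lambda$, every $s$, and a suitable $M$. Estimate (1.9) with $K=\{x\}$ gives $\tilde h(x)=h(x)$. This proves theorem 1.1. ∎

## 6 From values to jets

In this section we show that values on a generic $(d+1)$-dimensional data base control the normal derivatives as well. The reason is a count of Taylor coefficients. Up to order $k$, error functions depend on $O(k^d)$ parameters. Vanishing on a $(d+1)$-dimensional manifold imposes a number of conditions proportional to $k^{d+1}$.

Let $\mathcal S_k$ be the space of polynomial maps $\gamma:\mathbb R^{d+1}\to\mathbb R^n$ of degree at most $k$ with $\gamma(0)=0$. Jets of polynomials are taken at the origin.

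**Lemma 6.1** *Let $1\le\nu\le k$, and let $f$ be a polynomial on $\mathbb R^n$ with $j^\nu f\ne0$. Then*

$$W_f:=\{\gamma\in\mathcal S_k;\ j^k(f\circ\gamma)=0\}$$

*has codimension at least $\binom{\lfloor k/\nu\rfloor+d+1}{d+1}-1$ in $\mathcal S_k$.*

**Proof:** Let $p\le\nu$ be the vanishing order of $f$ at zero. If $p=0$, then $W_f$ is empty. Otherwise, after a linear change of coordinates, Weierstrass preparation writes $f$ as a unit times a monic polynomial of degree $p$ in $x_n$. Fix $\gamma_1,\dots,\gamma_{n-1}$, and substitute them for $x_1,\dots,x_{n-1}$. We obtain a monic polynomial $P$ of degree $p$ over the power series ring $\mathbb R[[y_1,\dots,y_{d+1}]]$. The condition $\gamma\in W_f$ says that $P(\gamma_n)$ has vanishing order greater than $k$.

Suppose that $\zeta_0,\dots,\zeta_p$ are solutions $\gamma_n$ with pairwise different $\lfloor k/\nu\rfloor$-jets. Their differences have vanishing order at most $k/p$. Lagrange interpolation in the field of fractions expresses the leading coefficient of $P$ as

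$$1=\sum_{i=0}^p\frac{P(\zeta_i)}{\prod_{l\ne i}(\zeta_i-\zeta_l)}.\tag{6.1}$$

Vanishing order is a valuation on this field, and each summand has positive valuation. This is impossible.

Hence the $\lfloor k/\nu\rfloor$-jet of $\gamma_n$ takes at most $p$ values, once the other components are fixed. Counting its coefficients proves the lemma. ∎

**Lemma 6.2** *For each $\nu\ge1$ and each block $\Lambda\subset\mathcal O$ there are an integer $k\ge\nu$ and an open dense set of maps $\sigma\in C^\infty(S,\mathbb R^n)$ with the following property. For suitable $C$ and $0<c<1$,*

$$|j^\nu g(x)|\le C\,|j^kg(x)|^{1-c}\,\|j^k(g\circ\sigma)\|_S^{c},\qquad x\in\sigma(S).\tag{6.2}$$

*Here $g$ is the difference of the outputs of any two models defined near $\sigma(S)$, whose graphs over $\sigma(S)$ lie in $\Lambda$.*

**Proof:** Two states in $Q_k(\Lambda)$ with the same $x$ determine a difference $f$ of output Taylor polynomials of degree $k$, centered at $x$. Let $\mathcal C$ be the closure of the set of normalized differences $f/|j^kf|$, $f\ne0$. It is compact and definable. By (2.2), its dimension is $O(k^d)$.

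Let $W\subset\mathcal S_k$ be the closure of the union of all $W_f$ with $f\in\mathcal C$ and $j^\nu f\ne0$. By (D1) and lemma 6.1,

$$\operatorname{codim}W\ge\binom{\lfloor k/\nu\rfloor+d+1}{d+1}-1-O(k^d).\tag{6.3}$$

Fix $k$ so large that this codimension exceeds $d+1$.

Cover $S$ by finitely many compact sets, each contained in a chart. For $y$ in one of them, let $\gamma_y(\sigma)\in\mathcal S_k$ be the Taylor polynomial of $\sigma(y+\cdot)-\sigma(y)$. We require $\gamma_y(\sigma)\notin W$ for all these $y$. The condition is open.

To prove density, work in one chart and add $P\in\mathcal S_k$ to $\sigma$, using a cutoff which equals one near the compact set. For fixed $y$, the map $P\mapsto\gamma_y(\sigma+P)$ is an affine bijection of $\mathcal S_k$. The excluded $P$ are therefore smoothly parametrized by $y$ and by points of $W$. They form a null set, because $d+1+\dim W<\dim\mathcal S_k$. Intersecting over the charts gives an open dense set.

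For such $\sigma$, all $\gamma_y(\sigma)$ lie in a block $\Pi\subset\mathcal S_k\setminus W$. On $\mathcal C\times\Pi$, the equation $j^k(f\circ\gamma)=0$ implies $j^\nu f=0$. By (D3),

$$|j^\nu f|\le C\,|j^k(f\circ\gamma)|^c\qquad\text{on }\mathcal C\times\Pi.$$

Apply this to the normalized Taylor polynomial of $g$ at $x=\sigma(y)$. This gives (6.2), which is trivial if that polynomial vanishes. ∎

**Proof of theorem 1.2:** Intersect the sets of lemma 6.2 over all $\nu$ and all blocks. This defines the residual set of maps $\sigma$. Enlarge $\Lambda$ to a block which also contains the graph of the plant over $D$. Fix $\Phi$, take $\nu$ from step 2 of section 5, and take $k$ from lemma 6.2.

Suppose that (1.10) fails on $\Phi(\Sigma)$ for every $s$. For each $\ell>k$ there is then a bound $M_\ell$ such that, for arbitrarily large $C$, some error function satisfies

$$\|j^\ell g\|_U\le M_\ell,\qquad C\,\|g\|_D^\theta<\|g\circ\Phi\|_\Sigma\le M_\ell.$$

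Thus $\|g\|_D$ can be made arbitrarily small. The interpolation inequality (4.5) also holds on $S$, and shows that $\|j^k(g\circ\sigma)\|_S$ becomes small. By (6.2), so does $\eta_\nu(g)$. By (5.7), so does $\|g\circ\Phi\|_\Sigma$. We obtain a sequence with $\tau_\ell=1$ which satisfies (5.8), hence (5.1), and for which $\|g_\ell\|_D\le\varepsilon_\ell^{1/\theta}$.

The proof of lemma 4.2(i), applied on $S$, gives $\|j^k(g_\ell\circ\sigma)\|_S=O(\varepsilon_\ell^{1/\theta-a})$ for every $a>0$. By (5.3), also $\eta_k(g_\ell)=O(\varepsilon_\ell^{1-a})$. Inserting both estimates in (6.2), we find

$$\eta_\nu(g_\ell)=O\big(\varepsilon_\ell^{\,1-c+c/\theta-a}\big).\tag{6.4}$$

The exponent exceeds one for small $a$. This contradicts lemma 5.1 and proves (1.10). Uniqueness without a priori bounds follows by shrinking $U$, as in section 5. ∎

**Proof of corollary 1.3:** Put $G=(\tilde h-h)\circ\sigma$. By $\delta$-density and (4.5) on $S$,

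$$\|G\|_S\le\eta+\delta\|dG\|_S\le\eta+C_1\delta\big(r^{-1}\|G\|_S+r^{s-1}M\big).$$

For small $\delta$, take $r=2C_1\delta$ to obtain $\|G\|_S\le C(\eta+\delta^s)$. For the remaining $\delta$, this estimate follows from $\|G\|_S\le M$. Now apply (1.10). ∎

## 7 Examples and counterexamples

We first exhibit large hulls. Split the inputs into groups, $x=(x^1,\dots,x^r)$. Let $\iota=(\iota^1,\dots,\iota^r):Y\to D$ be smooth, with $Y$ compact and connected, and let $U$ contain $\prod_a\iota^a(Y)$. Given interior points $y_0,\dots,y_r$ of $Y$, choose isotopies $\vartheta^a_t$ which start at the identity, fix $\partial Y$, and move $y_0$ to $y_a$. The maps

$$\varphi_t=(\iota^1\circ\vartheta_t^1,\dots,\iota^r\circ\vartheta_t^r)\tag{7.1}$$

satisfy (1.6). If all such maps are transverse, then

$$\hat D\supset\prod_a\iota^a(Y\setminus\partial Y).\tag{7.2}$$

This applies when $\xi_j=x^j$ and each $\iota^j$ is a submersion. We recover the product regions of [5], now for an arbitrary analytic output map $H$.

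It also applies to deep networks with recycles. Consider scalar black boxes with

$$w_j=u_j\Big(\sum_i\alpha_{ji}x_i+\sum_l\kappa_{jl}w_l\Big),\qquad h=H(x,w),\qquad\alpha_{ji},\kappa_{jl}\ge0.\tag{7.3}$$

This form includes Kolmogorov–Arnold networks of any depth and width. Assume that every box is reached from an input along positive coefficients. For the plant, assume that $u_j'>0$ and that $A$ has spectral radius below one. The Neumann series for $(I-A)^{-1}$ shows that each $d\xi_j$ is nonzero, with nonnegative components.

Let $Y=[0,1]$, let each group be a single coordinate, and let all components of $\iota'$ be positive. Then the maps (7.1) are transverse, and the hull contains the open box with opposite corners $\iota(0)$ and $\iota(1)$. For a generic plant of this kind, values on a generic two-dimensional ribbon containing the arc determine the output on the whole box. The ribbon may be arbitrarily narrow, and the competitor need not be monotone.

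We now turn to the limits of the theorems.

*Genericity cannot be replaced by monotonicity.* Consider the branched flowsheet of five black boxes

$$h=u_5\big(u_3(u_1(x_1,x_2),x_3),\ u_4(u_2(x_1,x_2),x_3)\big).$$

With bump functions $b_i=b_i(x_i)$, put

$$\begin{aligned}
u_1&=x_1+x_2+\epsilon b_1b_2,& u_3&=(1+\epsilon b_3)w_1+x_3,\\
u_2&=x_1+x_2-\epsilon b_1b_2,& u_4&=(1-\epsilon b_3)w_2+2x_3,\qquad u_5=w_3+w_4.
\end{aligned}\tag{7.4}$$

For small $\epsilon$, all first partial derivatives of the boxes are positive on any given bounded range. The output is

$$h_\epsilon=2x_1+2x_2+3x_3+2\epsilon^2\,b_1(x_1)b_2(x_2)b_3(x_3).\tag{7.5}$$

Let the plant be the linear model $\epsilon=0$. A disc $D$ in the plane $x_3=x_1$ is transverse, so its hull contains a small cube disjoint from $D$. Place the support of $b_1b_2b_3$ in this cube. Then $h_\epsilon=h_0$ near $D$, but not on $\hat D$. In particular, the extrapolation statement of [5] does not extend unchanged to branched graphs.

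*Analyticity cannot be dropped.* Let $h=\kappa(x)u(x_1)$, where the smooth white box $\kappa$ vanishes near $D$ but not on all of $\hat D$. For every plant, $\tilde u=u+1$ fits the data and extrapolates wrongly.

*The hull cannot be replaced by the spanned set.* Let $h=u_1(x_1,x_2)+u_2(x_2,x_3)$ on $\mathbb R^3$. Let $Y$ be a narrow compact strip around the arc $y_2=y_1^2-2$, $|y_1|\le3$. The surface $D=\{(y_1,y_2,y_1);\ y\in Y\}$ is connected and transverse. Choose a smooth function $\kappa$ which equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Choose a smooth function $\alpha$ supported in $(1,3)$, with $\alpha(2)=1$. For every plant,

$$g=\alpha(x_2)\big(\kappa(x_1)-\kappa(x_3)\big)\tag{7.6}$$

is the error of a competitor, and it vanishes near $D$. The point $(2,2,-2)$ lies in the spanned set, because $(\pm2,2)\in Y$. However, $g(2,2,-2)=1$.

*Values on dimension $d$ do not suffice.* Let $h=u_1(x^1)+u_2(x^2)$, with $x^1,x^2\in\mathbb R^d$ and $d\ge1$. Let $D$ be any sufficiently small smooth perturbation of the diagonal disc $\{(y,y);\ |y|\le1\}$. It is transverse, and lies in the graph $x^2=\gamma(x^1)$ of a smooth map. For a nonzero linear functional $v$, the error $v(x^2)-v(\gamma(x^1))$ vanishes on $D$, but on no open set. Thus theorem 1.2 fails in dimension $d$, for every plant with this flowsheet and for an open set of data bases.

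## 8 Summary and discussion

We have proved the extrapolation principle of structured hybrid modeling for analytic flowsheets with generic smooth black boxes and nondegenerate steady states. The required dimension of the data depends only on the largest input dimension $d$ of a black box. It is $d$ for jets on a transverse data base, and $d+1$ for values on a generic one. The output is determined on the hull, and is Hölder stable on its compact subsets under the a priori bounds (1.8).

The proof does not recover the black boxes, and it applies when they cannot be recovered. Training may therefore select any model which fits the data and respects (1.8). The result also reduces identification to a problem with full-dimensional data. Whatever is determined by $h$ on the open set $\hat D$ is already determined by the low-dimensional data.

Several limitations remain. The integers $\nu,s$ and the constants are obtained indirectly, and we have no explicit bounds for them. Like the transversality condition of [5], the hull depends on the unknown plant, although sign information can suffice to locate a large part of it, as in (7.3). We do not provide an algorithm for finding a fitting model. Finally, the black boxes are generic independently of each other. Plants which use one unknown function at several vertices are not covered, and neither are the dynamic hybrid models of [14].
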